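# Leveraging Inter-rater Agreement without Knowing the Class Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

When several annotators label the same samples, their disagreements carry information about their errors. Bucarelli et al. turned this information into an estimate of a symmetric noise transition matrix, assuming that the class distribution is known and that its diagonal matrix commutes with the noise matrix. In this paper, we: (i) remove commutativity and obtain the minimax rate for two annotators; (ii) prove that, at noise rates below $1/3$, two annotators determine both the noise matrix and the class distribution, whatever the number of classes and their imbalance; (iii) give an estimator that does not use the class distribution and, for uniform classes, attains the optimal rate of an oracle that sees the true labels; and (iv) show that the constant $1/3$ cannot be replaced by $1/2$. A generalization bound for the resulting classifier follows.

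## 1. Introduction

Loss correction makes it possible to learn from corrupted labels [13, 14]. It requires the noise transition matrix $T$, which is rarely available. What is often available is the agreement matrix $M$, the joint distribution of the labels that two annotators give to one sample. If $T$ is symmetric and shared by the annotators, then $M=TDT$, where $D=\operatorname{diag}(\nu)$ holds the probabilities of the $C$ classes.

Bucarelli, Cassano, Siciliano, Mantrach and Silvestri [3] solve this equation when $D$ is known and commutes with $T$. Their main estimation result [3, Theorem 4.3] states that, for $n\gtrsim C^3\ln^2 C/\lambda_{\min}(\widehat T)^2$ samples, with probability at least $1-\delta$,

$$\|\widehat T-T\|_2\le \frac{C(\sqrt C+1)\,\nu_{\max}}{\lambda_{\min}(\widehat T)}\sqrt{\frac{1}{2n}\ln\frac{2C^2}{\delta}}. \tag{1}$$

Their generalization bounds are derived from this theorem.

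**Motivation and Contributions:** Three points motivate this paper: i- commutativity means that two classes can be confused only if they are exactly equiprobable; ii- $\nu$ is the distribution of the true labels, which are not observed; and iii- bound (1) does not improve with the number $H$ of annotators, and does not vanish with the noise rate $\eta$. The first two are listed as limitations in [3].

We prove the following: i- with $\nu$ known, commutativity is unnecessary (Theorem 4.2); ii- for $\eta<1/3$, the matrix $M$ alone determines $T$ and $\nu$ (Theorem 4.4); iii- in that range $T$ can be estimated under neither hypothesis (Theorem 4.5, our main result), with leading error $\sqrt{\eta C\ln(C/\delta)/(nH)}$ for uniform classes; and iv- these rates have matching lower bounds in the regimes described in Section 5, while identifiability can fail below $\eta=1/2$ (Theorems 5.1 and 5.2). The lower bounds also show that the dependence of (1) on $\nu$ needs a correction (Remark 1).

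## 2. Related works

Earlier guarantees can be grouped by the information they use.

**Three or More Labels** The underlying model is that of Dawid and Skene [4]. Using Kruskal's theorem, Liu, Cheng and Zhang [11] show that three conditionally independent labels identify a full-rank $T$, and that two do not in general. Zhang et al. [18] combine third-order moments with EM, and obtain near-optimal rates when there are enough annotators to recover the true labels. Bonald and Combes [2] give minimax rates for binary labels from triples of annotators. These methods do not apply to two annotators.

**Pairwise Agreement** The closest work is [3]. Purificato et al. [15] use guarantees of this type to certify the optimality of majority vote. Ibrahim et al. [9] treat heterogeneous annotators through pairwise statistics. They need either near-specialists for every class, whose impurity remains in the error bound, or a scattering condition, which fails when the noise matrices have positive entries. Our results cover such matrices. Schuster [16] recovers a scalar reliability parameter from two coders when at least three classes occur. We recover all $C(C-1)/2$ parameters of a symmetric $T$.

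**Side Information** Hui and Walter [8] identify two binary annotators from two populations with different prevalences. Hanada and Futami [6] give finite-sample guarantees in that setting. Other methods use the features, through anchor points [14] or selective classification [10]. The bound of [10] contains a bias term that is small when approximate anchors exist. Our estimators do not use the features.

## 3. Problem formulation

### 3.1. Notation

We write $e_j$ for the canonical vectors, $\mathbf 1$ for the all-ones vector and $\preceq$ for the positive semidefinite order. For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. For a real number $x$, we let $x^\pm=\max(\pm x,0)$. The letters $K$ and $c$ denote positive absolute constants. Given $\delta\in(0,1)$, we set $L=\ln(7C/\delta)$.

### 3.2. Background

There are $n$ independent and identically distributed samples. Sample $i$ has features $x_i$, a hidden label $y_i\sim\nu$, and labels $y_{i,1},\dots,y_{i,H}$ from $H\ge2$ annotators. All entries of $\nu$ are positive. Let $\mathcal T_\eta$ be the set of symmetric stochastic matrices with diagonal entries at least $1-\eta$. We keep the noise model of [3].

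**Assumption 1.** *$T\in\mathcal T_\eta$ for some $\eta<1/2$.*

**Assumption 2.** *Given $(x_i,y_i)$, the $H$ labels are independent, each distributed as row $y_i$ of $T$.*

Since $\|T-(1-\eta)I\|_\infty=\eta$, we have $\lambda_{\min}(T)\ge1-2\eta$ and $\|T^{-1}\|_\infty\le(1-2\eta)^{-1}$.

Split the labels of each sample into $\lfloor H/2\rfloor$ disjoint pairs. This gives $N=n\lfloor H/2\rfloor\ge nH/3$ pairs $(a,b)$. We estimate $M=TDT$ by

$$\widehat M=\frac1N\sum_{(a,b)}Z_{ab},\qquad Z_{ab}=\tfrac12\big(e_ae_b^\top+e_be_a^\top\big).$$

### 3.3. Objective

In **Scenario I** the distribution $\nu$ is known, and in **Scenario II** it is not. In both we want to estimate $T$ and $T^{-1}$ from $\widehat M$ without commutativity, and then to bound the risk of a classifier trained with the estimate.

## 4. Main Results

We treat the two scenarios in turn, and then pass from estimation to learning.

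### 4.1. Estimation of the noise transition matrix

#### 4.1.1 Known class distribution

For $M\succeq0$ and a positive diagonal matrix $D=\operatorname{diag}(d)$, let

$$\mathsf G(M,D)=D^{-1/2}\big(D^{1/2}MD^{1/2}\big)^{1/2}D^{-1/2}.$$

This is the classical geometric mean of $D^{-1}$ and $M$ [1]. The inequality below is a weighted form of the square-root perturbation bound of van Hemmen and Ando [7].

**Lemma 4.1.** *$B=\mathsf G(M,D)$ is the only positive semidefinite solution of $BDB=M$, and it is monotone in $M$ for $\preceq$. If $B\succ0$ and $B'=\mathsf G(M',D)$, then*

$$\|B'-B\|_2\le\frac{\|M'-M\|_2}{d_{\min}\big(\lambda_{\min}(B)+\lambda_{\min}(B')\big)}.$$

Let $\widehat M_+$ be $\widehat M$ with its negative eigenvalues set to zero, and define $\check T=\mathsf G(\widehat M_+,D)$.

**Theorem 4.2.** *Under Assumptions 1 and 2, for every $\nu$ and $n$, with probability at least $1-\delta$,*

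$$\|\check T-T\|_2\le\frac{3}{\nu_{\min}\big(\lambda_{\min}(T)+\lambda_{\min}(\check T)\big)}\left(\sqrt{\frac{\nu_{\max}L}{n}}+\frac Ln\right). \tag{2}$$

*If $D$ commutes with $T$, then $\nu_{\max}$ may be replaced by $\nu_{\min}$.*

*Proof.* Appendix B.1 proves the lemma and the theorem. □

Dropping $\lambda_{\min}(T)$ from (2) leaves only observable quantities. When $\check T$ is invertible, dividing (2) by $\lambda_{\min}(T)\lambda_{\min}(\check T)$ bounds $\|\check T^{-1}-T^{-1}\|_2$.

#### 4.1.2 Unknown class distribution

The equation $M=TDT$ is now cubic in the unknowns. However, the difference between the inverses of two candidate solutions satisfies an exact linear equation. For invertible $B,B'$ and diagonal $D,D'$, set

$$W=B^{-1}-B'^{-1},\qquad F=B'^{-1}(B'D'B'-BDB)B^{-1}.$$

Expanding gives

$$D'B'W+WBD=F+D-D'. \tag{3}$$

The difference $D-D'$ affects only the diagonal of (3). The next lemma shows that the row sums of $W$ can replace those diagonal equations.

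**Lemma 4.3.** *Let $0<\tau\le1$, $B=\tau I+P$ and $B'=\tau I+P'$. Suppose that $B\mathbf1=\mathbf1$ and $g:=\tau-\|P\|_\infty-\|P'\|_\infty>0$. Let $D=\operatorname{diag}(d)$ and $D'=\operatorname{diag}(d')$ be positive. For any matrices $W,F$ such that $D'B'W+WBD-F$ is diagonal,*

$$g\|W\|_\infty\le2\|W\mathbf1\|_\infty+2\|F\|_\infty/d_{\min}.$$

*Proof.* For $j\ne i$ the hypothesis reads

$$\tau W_{ij}=-\frac{d_i'(P'W)_{ij}+d_j(WP)_{ij}}{d_i'+d_j}+\frac{F_{ij}}{d_i'+d_j}. \tag{4}$$

Choose a row $i$ attaining $\|W\|_\infty$. After changing the signs of $W$ and $F$ if necessary, $W_{ii}\ge0$. The first fraction in (4) is a convex combination, so for every $j$, including $j=i$,

$$\tau W_{ij}^-\le(P'W)_{ij}^++(WP)_{ij}^++|F_{ij}|/d_{\min}.$$

Sum over $j$, using $2x^\pm=|x|\pm x$ and $P\mathbf1=(1-\tau)\mathbf1$:

$$\tau\big(\|W\|_\infty-(W\mathbf1)_i\big)\le(\tau-g)\|W\|_\infty+(P'W\mathbf1)_i+(1-\tau)(W\mathbf1)_i+\frac{2\|F\|_\infty}{d_{\min}}.$$

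Rearrange and use $\|P'\|_\infty\le1$. □

Fix $\eta<1/3$, and put $\tau=1-\eta$ and $\gamma=1-3\eta$. We enlarge $\mathcal T_\eta$ to a set that allows negative entries:

$$\mathcal U=\{B:\ B=B^\top,\ B\mathbf1=\mathbf1,\ \|B-\tau I\|_\infty<\tau/2\}.$$

Every $B\in\mathcal U$ is positive definite, with $\|B\|_\infty\le3/2$ and $\|B^{-1}\|_\infty\le3$. By symmetry the same bounds hold in spectral norm.

**Theorem 4.4 (Two annotators suffice).** *The map $(B,D)\mapsto BDB$ is injective on pairs with $B\in\mathcal U$ and $D$ positive diagonal. In particular, $M$ determines $(T,\nu)$ among all models with $\min_iT_{ii}>2/3$. Moreover, if $T\in\mathcal T_\eta$, $B'\in\mathcal U$, $D$ and $D'$ are positive diagonal, and $E=B'D'B'-TDT$, then*

$$\|B'^{-1}-T^{-1}\|_\infty\le\frac{36\|E\|_\infty}{\gamma d_{\min}},\qquad\|B'-T\|_\infty\le\frac{54\|E\|_\infty}{\gamma d_{\min}}. \tag{5}$$

*Proof.* For $B,B'\in\mathcal U$ we have $g>0$, and $W\mathbf1=0$ in (3). If $BDB=B'D'B'$, then $F=0$. Lemma 4.3 gives $W=0$, and hence $D=D'$. If $B=T$, then $g\ge\tau/2-\eta=\gamma/2$ and $\|F\|_\infty\le9\|E\|_\infty$, which gives the first bound. The second follows from $B'-T=B'WT$. □

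Our estimator is the solution $(\widehat T,\widehat D)$ of the moment equation

$$\widehat T\widehat D\widehat T=\widehat M,\qquad\widehat T\in\mathcal U,\qquad\widehat D\text{ positive diagonal}. \tag{6}$$

It uses only $\widehat M$ and the upper bound $\eta$. Define

$$\varepsilon(s)=\frac1{\gamma\nu_{\min}}\left(\sqrt{\frac{\eta\,\nu_{\max}\,s}{nH}}+\frac s{nH}\right).$$

**Theorem 4.5 (Main result).** *There is an absolute constant $K$ with the following property. Let Assumptions 1 and 2 hold with $\eta<1/3$, and suppose that $n\nu_{\min}\ge8L$ and $K\varepsilon(C+L)\le\gamma$. With probability at least $1-\delta$, equation (6) has exactly one solution, it satisfies $\nu_i/4\le\widehat D_{ii}\le4\nu_i$ for all $i$, and*

$$\max\big\{\|\widehat T-T\|_2,\ \|\widehat T^{-1}-T^{-1}\|_2\big\}\le K\varepsilon(L), \tag{7a}$$

$$\max\big\{\|\widehat T-T\|_\infty,\ \|\widehat T^{-1}-T^{-1}\|_\infty\big\}\le K\varepsilon(C+L). \tag{7b}$$

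*Proof.* Given in Appendix B.2. □

Since $\widehat D$ is within a factor $4$ of $D$, these bounds can be evaluated from the data up to constants. If a stochastic matrix is required, projecting $\widehat T$ onto $\mathcal T_\eta$ in either norm at most doubles its error in that norm.

For uniform classes and $\gamma$ bounded below, the theorem needs $n\gtrsim CL$ and $nH\gtrsim C(C+L)$, and gives

$$\|\widehat T-T\|_2\lesssim\sqrt{\frac{\eta CL}{nH}}+\frac{CL}{nH}.$$

The leading term is smaller than (1) by a factor of order $\sqrt{\eta/H}$, and the sample requirement is quadratic in $C$ instead of cubic. The gain in $\eta$ and $H$ arises because $\widehat D$ absorbs the fluctuations of the true class counts. An estimator that plugs in $\nu$ attributes those fluctuations to $T$.

Any positive diagonal $\widehat D$ and $\widehat T\in\mathcal U$ that solve (6) are the estimator, however they were found. At low noise we can also prove convergence of a specific method. For $z\in(0,\infty)^C$, let $\Lambda(z)$ maximize the concave function

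$$2\operatorname{tr}\big(\widehat M^{-1/2}\Lambda\widehat M^{-1/2}\big)^{1/2}-\sum_iz_i\Lambda_{ii} \tag{8}$$

over diagonal $\Lambda\succeq0$, and let $S(z)=\mathsf G(\widehat M,\Lambda(z)^{-1})^{-1}$.

**Proposition 4.6.** *Let $T\in\mathcal T_{1/10}$, and let the solution of (6) satisfy $\|\widehat T^{-1}-T^{-1}\|_\infty\le1/400$. Start from $z_0=\frac{17}{16}\mathbf1$ and iterate $z_{t+1}=z_t+\mathbf1-S(z_t)\mathbf1$. Then $\|S(z_t)-\widehat T^{-1}\|_\infty\le(2/3)^t$, for every $C$ and $\nu$.*

*Proof.* Given in Appendix B.3. □

### 4.2. Generalization gap bounds

Let $\ell(t,y)\in[0,\mu]$ be $L_\ell$-Lipschitz in $t$ for the Euclidean norm. Write $\ell(t)=(\ell(t,1),\dots,\ell(t,C))^\top$ and $R(f)=\mathbb E\,\ell(f(x),y)$. Let $\hat f$ minimize over a class $\mathcal F$ the backward-corrected risk [13, 14]

$$\frac1n\sum_{i=1}^n\big(\widehat T^{-1}\ell(f(x_i))\big)_{y_{i,1}}.$$

With independent uniform signs $\sigma_{ij}$, put $\mathfrak R_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i,j}\sigma_{ij}f_j(x_i)$.

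**Theorem 4.7.** *Let Assumptions 1 and 2 hold, and let $\widehat T$ be any invertible estimate, possibly computed from the same data. With probability at least $1-\delta$,*

$$R(\hat f)-\min_{f\in\mathcal F}R(f)\le\frac{3L_\ell\,\mathfrak R_n(\mathcal F)+2\mu\sqrt{\ln(1/\delta)/n}}{1-2\eta}+2\mu\|\widehat T^{-1}-T^{-1}\|_\infty.$$

*On the event of Theorem 4.5, the last term is at most $2K\mu\,\varepsilon(C+L)$.*

*Proof.* Given in Appendix B.4. □

Unlike [3, Theorem 4.6], this guarantee needs neither $\nu$ nor commutativity, and its complexity term has no prefactor depending on $C$.

## 5. Lower bounds

In this section the features are independent of all labels.

**Theorem 5.1.** *Let $k\ge1$, $\delta\le1/4$ and $L_k=\ln(k/\delta)$. Suppose that $2k$ entries of $\nu$ equal $\nu_{\min}$. Let $\widetilde T$ be any estimator, which may depend on $\nu$.*

*(a) Let $H=2$, $\eta\in[1/4,1/2)$ and $\lambda=1-2\eta$. Suppose that $2k$ further entries of $\nu$ equal $\nu_{\max}$. For some $T\in\mathcal T_\eta$, with probability greater than $\delta$,*

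$$\|\widetilde T-T\|_2\ge c\min\left\{\lambda,\ \frac1{\lambda\nu_{\min}}\sqrt{\frac{\nu_{\max}L_k}n}\right\}.$$

*(b) Let $H$ be arbitrary, $\eta\in(0,1/2)$ and $n\nu_{\min}\ge L_k$. Let $\widetilde T$ also see the true labels. For some $T\in\mathcal T_\eta$ commuting with $D$, with probability greater than $\delta$,*

$$\|\widetilde T-T\|_2\ge c\min\left\{\eta,\ \sqrt{\frac{\eta L_k}{nH\nu_{\min}}}\right\}.$$

*Proof.* Given in Appendix B.5. □

Take $k$ proportional to $C$, and $n$ large enough that the second term attains each minimum. Part (a) then matches (2) up to an absolute constant, jointly in $n$, $C$, $\delta$, $\lambda$, $\nu_{\min}$ and $\nu_{\max}$. For two annotators and fixed $\eta\in[1/4,1/3)$, it also matches (7a) at any imbalance, so not knowing $\nu$ costs only a constant factor. For uniform classes and $\gamma$ bounded below, part (b) matches (7a) for every $H$ and $\eta$. In that case even the true labels would not improve the rate.

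**Remark 1.** Bound (1) cannot hold as stated. Take $H=2$, $\eta=1/4$ and $\nu=(p,p,\frac12-p,\frac12-p)$ with $p<1/4$. For commuting $T$ and $\widehat M\succeq0$, the estimator of [3] is a projection of $\check T$. Theorem 4.2 shows that its smallest eigenvalue exceeds $1/4$ with probability tending to one, uniformly in $T$. Thus (1) would give error $O(n^{-1/2})$ with probability $3/4$ for large $n$, with a constant independent of $p$. This contradicts part (b) for small $p$.

The proof in [3, Appendix C.3] uses $D^{1/2}(M-\widehat M)D^{1/2}$ where $D^{-1/2}(M-\widehat M)D^{-1/2}$ is needed. Repairing that step replaces $\nu_{\max}$ by $1/\nu_{\min}$ in (1). In the commuting case, the leading term of Theorem 4.2 improves on this repaired expression by a factor of order $C^{3/2}\nu_{\min}^{-1/2}\ge C^2$.

Finally, Scenario II requires more than Assumption 1, although the equation $M=TDT$ has as many equations as unknowns.

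**Theorem 5.2.** *There exist $C$, $\eta<1/2$, distinct matrices $T,T'\in\mathcal T_\eta$ and positive class distributions $\nu,\nu'$ such that $TDT=T'D'T'$.*

*Proof.* Given in Appendix A. □

## 6. Concluding remarks

Estimating a symmetric noise matrix from inter-rater agreement does not require commutativity. Below noise rate $1/3$ it does not require the class distribution either, even with two annotators. Estimating that distribution along with $T$ also lets the error decrease with the number of annotators.

**Limitations** We still assume one symmetric matrix shared by all annotators. The critical noise rate for identifiability, uniformly over $C$ and $\nu$, lies in $[1/3,1/2)$, and we do not determine it. The statistical guarantees for (6) hold for all $\eta<1/3$, but we prove convergence of an efficient method only for $\eta\le1/10$. We do not claim optimality for many annotators with strongly imbalanced classes, and we have not optimized the constants.

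# Supplementary Materials

## A. On the hypothesis on the noise rate in Theorem 4.4

We prove Theorem 5.2 by showing that the Jacobian determinant of $(T,D)\mapsto TDT$ changes sign.

Call a matrix $A$ *stable* if all its eigenvalues have positive real part. For stable $A$ and a vector $v$, let $J(A,v)$ be the matrix of the linear map $x\mapsto Wv$, where $W$ is the unique solution of $AW+WA^\top=\operatorname{diag}(x)$. Explicitly,

$$J(A,v)=\int_0^\infty e^{-tA}\operatorname{diag}\big(e^{-tA^\top}v\big)\,dt.$$

This matrix is continuous in $(A,v)$. For $s>0$ and positive diagonal $R$,

$$J(sA,sv)=J(A,v),\qquad J(R^{-1}AR,Rv)=R^{-1}J(A,v)R^2. \tag{9}$$

**Step 1: a negative determinant in dimension three.** The matrix

$$\Lambda=\begin{pmatrix}3&-3&0\\-3&11&-8\\0&-8&8\end{pmatrix}$$

has eigenvalues $0,4,18$, with eigenvectors $(1,1,1)$, $(-3,1,2)$ and $(1,-5,4)$. Hence

$$\det\big[e_1,\ e^{-\Lambda}e_2,\ \tfrac13\mathbf1\big]=\tfrac13\big(-\tfrac1{14}e^{-4}+\tfrac{15}{14}e^{-18}\big)<0.$$

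Taking $t_1>0$ small, $t_2=1$ and $t_3$ large, we get $\det[e^{-t_k\Lambda}e_k]_{k=1}^3<0$.

**Step 2: realizing the times $t_k$.** We approximate fixed delays by Erlang's method of stages. Take three core indices $1,2,3$, and path indices $(k,j)$ for $1\le k\le3$ and $1\le j\le m$. Identify $(k,m+1)$ with the core index $k$. For $\rho>0$, let $A$ have core block $A_0=\rho I+\Lambda$, and set

$$A_{(k,j),(k,j)}=m/t_k,\qquad A_{(k,j),(k,j+1)}=-m/t_k\qquad(j\le m).$$

All other entries are zero. Put $v=\sum_kc_ke_{(k,1)}$, where $c_k=2\rho e^{\rho t_k}$.

With the path indices listed first, $A$ is block upper triangular and stable, and $J(A,v)$ is block upper triangular. The vector $v(t)=e^{-tA^\top}v$ is positive on the paths for $t>0$. So the path block of $J$ is triangular with positive diagonal. The core part of $v(t)$ is

$$\sum_lc_l\int_0^tg_l(s)\,e^{-(t-s)A_0}e_l\,ds,$$

where $g_l$ is the Gamma density with shape $m$ and mean $t_l$. Column $k$ of the core block of $J$ is therefore

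$$\sum_lc_l\Big(I+\frac{t_lA_0}m\Big)^{-m}\int_0^\infty e^{-uA_0}e_k\,(e^{-uA_0})_{kl}\,du.$$

As $m\to\infty$ this tends to

$$\sum_le^{-t_l\Lambda}\int_0^\infty2\rho e^{-2\rho u}\,e^{-u\Lambda}e_k\,(e^{-u\Lambda})_{kl}\,du,$$

which tends to $e^{-t_k\Lambda}e_k$ as $\rho\to\infty$. By Step 1 we can fix $\rho$, and then $m$, so that $\det J(A,v)<0$.

**Step 3: symmetrization.** Replace each zero entry $A_{(k,j+1),(k,j)}$ by $-\zeta$, and replace $v$ by $v+\zeta\mathbf1$. For small $\zeta>0$, the matrix stays stable and the determinant stays negative. The off-diagonal entries of $A$ are now supported on a tree, and are negative in both directions of each edge. So a positive diagonal similarity makes $A$ symmetric.

By (9) we may thus assume that $A$ is positive definite with nonpositive off-diagonal entries, and that $v>0$. Such a matrix has an entrywise nonnegative inverse, so $h=A^{-1}v>0$. Put $R=\operatorname{diag}(h)$, $\Theta=RAR$ and $\Delta=R^{-2}$. Then $\Theta$ is positive definite with nonpositive off-diagonal entries, $\Theta\mathbf1=Rv>0$, and $\Delta\Theta=R^{-1}AR$. By (9),

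$$\det J(\Delta\Theta,\Theta\mathbf1)<0. \tag{10}$$

**Step 4: a noise matrix.** Define

$$U=\tfrac12\big(I+\epsilon\operatorname{diag}(\Theta\mathbf1)\big),\quad V=U-\epsilon\Theta,\quad T=\begin{pmatrix}U&V\\V&U\end{pmatrix},\quad D=\begin{pmatrix}I&0\\0&\sigma\Delta\end{pmatrix}.$$

For small $\epsilon>0$, the matrix $T$ is symmetric and stochastic, with diagonal entries above $1/2$.

Let $\sigma>0$, let $W$ be symmetric, and write $Y=TW$. The equation $DTW+WTD=\operatorname{diag}(x_1,\sigma x_2)$ is equivalent to

$$Y_{11}+Y_{11}^\top=\operatorname{diag}(x_1),\qquad Y_{12}+\sigma Y_{21}^\top\Delta=0,\qquad\Delta Y_{22}+Y_{22}^\top\Delta=\operatorname{diag}(x_2).$$

The determinant of the map $(x_1,x_2)\mapsto W\mathbf1$ has the sign of $\det J(DT,\mathbf1)$.

This square linear system is also uniquely solvable at $\sigma=0$, so its solution is continuous there. To see this, let $X=U^{-1}V$ and $\Sigma=U-VX\succ0$. At $\sigma=0$ the system becomes

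$$W_{12}=-XW_{22},\qquad\Delta\Sigma W_{22}+W_{22}\Sigma\Delta=\operatorname{diag}(x_2),\qquad W_{11}=XW_{22}X^\top+\tfrac12U^{-1}\operatorname{diag}(x_1).$$

From $(U+V)\mathbf1=\mathbf1$ we get $\Sigma\mathbf1=\mathbf1-X^\top\mathbf1$. The lower half of $W\mathbf1$ is therefore $W_{22}\Sigma\mathbf1=J(\Delta\Sigma,\Sigma\mathbf1)x_2$. The upper half is $\frac12U^{-1}x_1$ plus a linear function of $x_2$. So at $\sigma=0$ the determinant has the sign of $\det J(\Delta\Sigma,\Sigma\mathbf1)$.

Since $\Sigma=2\epsilon\Theta-\epsilon^2\Theta U^{-1}\Theta$, equations (9) and (10) make this sign negative for small $\epsilon$. Fixing such an $\epsilon$ and then a small $\sigma>0$ gives $\det J(DT,\mathbf1)<0$.

**Step 5: failure of injectivity.** Consider all pairs $(S,D)$ with $S=T^{-1}\succ0$ and $D$ positive diagonal, and put $M=TDT$. By Lemma 4.1, $(S,D)\mapsto(M,D)$ is a diffeomorphism of a connected set, so its Jacobian determinant has constant sign.

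Differentiating $SMS=D$ at fixed $M$ gives $DT\dot S+\dot STD=\dot D$. Thus $(M,D)\mapsto(M,S\mathbf1)$ has Jacobian determinant $\det J(DT,\mathbf1)$. Compose the two maps, using as coordinates for $S$ its entries above the diagonal and the vector $S\mathbf1$. The composition preserves $S\mathbf1$. Hence, on the slice $S\mathbf1=\mathbf1$, the Jacobian determinant of $(S,D)\mapsto M$ equals $\det J(DT,\mathbf1)$ times a nonzero factor of constant sign.

Let $\Omega$ be the part of the slice where $T$ has positive entries and diagonal above $1/2$. It is open in the slice. It is connected, because the corresponding pairs $(T,D)$ form a convex set. Its closure contains the pair of Step 4, and also $(I,I)$, where $J=I/2$. So the Jacobian determinant takes both signs on $\Omega$.

A continuous injection of a connected open subset of $\mathbb R^r$ into $\mathbb R^r$ has constant local degree, and this degree is the sign of the Jacobian determinant wherever the latter is nonzero (see [5] for degree theory). Therefore two distinct points of $\Omega$ have the same $M$. Their matrices $T$ differ, since $T$ and $M$ determine $D$. Both have $\operatorname{tr}D=\mathbf1^\top M\mathbf1$, so a common rescaling turns the two diagonals into probability vectors. □

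## B. Proofs

We use Bernstein's inequality in the following form [17]. Let $X_1,\dots,X_m$ be independent, centered, symmetric $C\times C$ matrices with $\|X_i\|_2\le2$ and $\frac1m\sum_i\mathbb EX_i^2\preceq vI$. Then

$$\mathbb P\left(\Big\|\frac1m\sum_iX_i\Big\|_2>\sqrt{\frac{2vs}m}+\frac{4s}{3m}\right)\le2Ce^{-s}. \tag{11}$$

For scalars, each one-sided tail is at most $e^{-s}$. This follows by Chernoff's method from

$$\mathbb E\exp\Big(\theta\sum_iX_i\Big)\le\exp\Big(\frac{mv\theta^2/2}{1-2\theta/3}\Big),\qquad0<\theta<3/2. \tag{12}$$

We also use the bounds $\|Z_{ab}\|_2\le1$ and $Z_{ab}^2\preceq\frac12(e_ae_a^\top+e_be_b^\top)$, which are checked directly.

### B.1. Proof of Lemma 4.1 and Theorem 4.2: known class distribution

Put $G=D^{1/2}BD^{1/2}$. The equation $BDB=M$ says that $G^2=D^{1/2}MD^{1/2}$. Uniqueness and monotonicity follow from the same properties of the positive semidefinite square root.

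Define $G'$ in the same way. Let $x$ be an eigenvector of $G'-G$ whose eigenvalue $\alpha$ satisfies $|\alpha|=\|G'-G\|_2$. Since $G'^2-G^2=G'(G'-G)+(G'-G)G$, the vector $z=D^{1/2}x$ satisfies

$$z^\top(M'-M)z=\alpha\,z^\top(B+B')z.$$

So $|\alpha|\le\|M'-M\|_2/(\lambda_{\min}(B)+\lambda_{\min}(B'))$. The lemma follows from $\|B'-B\|_2\le|\alpha|/d_{\min}$.

For the theorem, let $\bar Z_i$ be the average of $Z_{ab}$ over the pairs of sample $i$. These matrices are independent with mean $M$. The square of an average of symmetric matrices is at most the average of their squares, so $\mathbb E\bar Z_i^2\preceq\operatorname{diag}(T\nu)\preceq\nu_{\max}I$. Apply (11) with $m=n$ and $s=L$. Since $M\succeq0$, we have $\|\widehat M_+-M\|_2\le2\|\widehat M-M\|_2$. Lemma 4.1 now gives (2).

If $D$ commutes with $T$, then $T_{ij}=0$ whenever $\nu_i\ne\nu_j$. Almost surely, $T$, $M$, $\widehat M$ and $\check T$ are block diagonal along the level sets of $\nu$. Apply the same argument to each block. On a block where $\nu_i=p$, both $\nu_{\min}$ and $\nu_{\max}$ are replaced by $p$, and the smallest eigenvalues are no smaller than the global ones. The resulting bound decreases in $p$. The failure probabilities sum to at most $2Ce^{-L}$. □

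### B.2. Proof of Theorem 4.5: unknown class distribution

**Step 1: concentration.** Let $d$ be the vector of empirical frequencies of the true labels. Since $n\nu_{\min}\ge8L$, Chernoff's bounds give $\nu_i/2\le d_i\le2\nu_i$ for all $i$, except with probability $2Ce^{-L}$. Condition on true labels with this property. Put $\widetilde D=\operatorname{diag}(d)$ and

$$E=\widehat M-T\widetilde DT.$$

Conditionally, $E$ is the average of $N$ independent centered matrices.

Consider a pair $(a,b)$ with true label $y$. Let $V=Z_{ab}-e_ye_y^\top$ and

$$\Gamma=1_{\{(a,b)\ne(y,y)\}}\big(e_ae_a^\top+e_be_b^\top+2e_ye_y^\top\big).$$

The matrix $V$ vanishes when $(a,b)=(y,y)$. Using $(X-Y)^2\preceq2X^2+2Y^2$, we get $V^2\preceq\Gamma$. Likewise, $(Vu)_i^2\le\Gamma_{ii}$ whenever $\|u\|_\infty\le1$. Moreover $\mathbb E\Gamma_{yy}\le6\eta$, and $\mathbb E\Gamma_{ii}=2T_{yi}$ for $i\ne y$. The average of $\mathbb E\Gamma_{ii}$ over all pairs is thus at most

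$$6\eta d_i+2\sum_{y\ne i}d_yT_{yi}\le8\eta d_{\max}=:v.$$

So (11) applies to $E$, and (12) applies to $\pm(Eu)_i$ for each fixed $u$ with $\|u\|_\infty\le1$. Put

$$\beta(s)=\sqrt{\frac{2vs}N}+\frac{4s}{3N},\qquad\text{so that}\qquad\frac{\beta(s)}{\gamma d_{\min}}\le20\,\varepsilon(s). \tag{13}$$

If a matrix satisfies $A_{ii}-\sum_{j\ne i}|A_{ij}|\ge\alpha$ for all $i$, then $\|e^{-tA}\|_\infty\le e^{-\alpha t}$. This follows from $e^{-tA}=\lim_m(I-tA/m)^m$. Since $\tau/2\ge1/3$, we obtain

$$\|e^{-tD'B}\|_\infty\le e^{-td'_{\min}/3}\qquad\text{for }B\in\mathcal U\text{ and positive diagonal }D'. \tag{14}$$

In particular, the vectors $u_t=e^{td_{\min}/3}e^{-t\widetilde DT}\mathbf1$ satisfy $\|u_t\|_\infty\le1$. They are deterministic under our conditioning. Let $\pi$ be the exponential law with rate $d_{\min}/2$, and set

$$Q=\int\|Eu_t\|_\infty\,\pi(dt).$$

We claim that, except with conditional probability $5Ce^{-L}$,

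$$\|E\|_2\le\beta(L),\qquad\|E\|_\infty\le\beta(C+L),\qquad Q\le\beta(L). \tag{15}$$

The first bound is (11). The second is a union bound over the $C2^C$ variables $(Eu)_i$ with $u\in\{\pm1\}^C$, and fails with probability at most $Ce^{-L}$. For the third, Jensen's inequality gives

$$\mathbb Ee^{\theta NQ}\le\int\sum_{i}\sum_{\pm}\mathbb Ee^{\pm\theta N(Eu_t)_i}\,\pi(dt).$$

This is at most $2C$ times the right side of (12) with $m=N$, so Chernoff's method gives failure probability $2Ce^{-L}$. The total failure probability is at most $7Ce^{-L}=\delta$. The rest of the proof is deterministic.

**Step 2: existence and (7b).** Let $\Phi(B,D')=BD'B$. Its domain is the affine space of symmetric $B$ with $B\mathbf1=\mathbf1$ and diagonal $D'$. This space has dimension $C(C+1)/2$, the same as the space of symmetric matrices. Define the open sets

$$\mathcal V=\{(B,D'):\|B-T\|_\infty<\gamma/3,\ \ \tfrac12<d_i'/d_i<2\text{ for all }i\},$$

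$$\mathcal B=\{M'=M'^\top:\|M'-T\widetilde DT\|_\infty<\gamma^2d_{\min}/200\}.$$

Because $\eta+\gamma/3<\tau/2$, every point of the compact closure $\overline{\mathcal V}$ has $B\in\mathcal U$. So $\Phi$ is injective there by Theorem 4.4. By invariance of domain, $\Phi(\mathcal V)$ is open.

Suppose that $(B,D')\in\overline{\mathcal V}$ is mapped into $\mathcal B$. By (5), $\|B-T\|_\infty\le0.27\gamma$, and $W=T^{-1}-B^{-1}$ satisfies $\|W\|_\infty\le0.18$. The diagonal of (3) reads

$$d_i'\big(1+(BW)_{ii}\big)=d_i\big(1-(WT)_{ii}\big)+F_{ii},\qquad|F_{ii}|\le0.045\,d_i.$$

Hence $0.775/1.27\le d_i'/d_i\le1.225/0.73$, and so $(B,D')\in\mathcal V$.

It follows that $\Phi(\mathcal V)\cap\mathcal B=\Phi(\overline{\mathcal V})\cap\mathcal B$. This set is nonempty, open and closed in the connected set $\mathcal B$, so it equals $\mathcal B$. For $K>4000$, (13), (15) and the hypothesis $K\varepsilon(C+L)\le\gamma$ give $\widehat M\in\mathcal B$. Therefore (6) has a solution in $\mathcal V$, and it is unique by Theorem 4.4. The bounds on $\widehat D$ follow from the definition of $\mathcal V$. Bound (7b) follows from (5), (13) and (15).

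**Step 3: a sharper bound on $\widehat D$.** Deducing (7a) from (7b) could lose a factor $\sqrt{C/L}$, so we first control $\widehat D$ through $Q$. Put $W=T^{-1}-\widehat T^{-1}$ and $F=\widehat T^{-1}ET^{-1}$, and define

$$W_0=\int_0^\infty e^{-t\widehat D\widehat T}F\,e^{-tT\widetilde D}\,dt.$$

Since $e^{-tT\widetilde D}=Te^{-t\widetilde DT}T^{-1}$, the integral converges by (14). It solves $\widehat D\widehat TW_0+W_0T\widetilde D=F$. Using $T^{-1}\mathbf1=\mathbf1$, (14) and $\widehat D_{ii}\ge d_i/2$, we get

$$\|W_0\mathbf1\|_\infty=\Big\|\int_0^\infty e^{-t\widehat D\widehat T}\widehat T^{-1}E\,e^{-t\widetilde DT}\mathbf1\,dt\Big\|_\infty\le3\int_0^\infty e^{-td_{\min}/2}\|Eu_t\|_\infty\,dt=\frac{6Q}{d_{\min}}.$$

By (3), the remainder $W_1=W-W_0$ satisfies

$$\widehat D\widehat TW_1+W_1T\widetilde D=\widetilde D-\widehat D,\qquad W_1\mathbf1=-W_0\mathbf1. \tag{16}$$

Lemma 4.3, with $0$ in place of $F$ and $g\ge\gamma/2$, gives $\|W_1\|_\infty\le24Q/(\gamma d_{\min})$. The diagonal of (16) gives $|\widehat D_{ii}-d_i|\le(\frac32\widehat D_{ii}+d_i)\|W_1\|_\infty$. Therefore

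$$\rho:=\max_i\big|\widehat D_{ii}/d_i-1\big|\le\frac{96\,Q}{\gamma d_{\min}}.$$

Also $\rho<1$, by Step 2.

**Step 4: proof of (7a).** We have

$$(1-\rho)\,\widehat T\widetilde D\widehat T\preceq\widehat M\preceq(1+\rho)\,\widehat T\widetilde D\widehat T.$$

Let $\bar T=\mathsf G(\widehat M,\widetilde D)$. Monotonicity in Lemma 4.1 gives $\sqrt{1-\rho}\,\widehat T\preceq\bar T\preceq\sqrt{1+\rho}\,\widehat T$, so $\|\bar T-\widehat T\|_2\le\frac32\rho$. Since $\lambda_{\min}(T)\ge1/3$, the same lemma gives $\|\bar T-T\|_2\le3\|E\|_2/d_{\min}$. By (15),

$$\|\widehat T-T\|_2\le\frac{147\,\beta(L)}{\gamma d_{\min}}.$$

Finally, $\|\widehat T^{-1}-T^{-1}\|_2\le9\|\widehat T-T\|_2$. Together with (13), this proves (7a). □

### B.3. Proof of Proposition 4.6: computing the estimate

By (6), $\widehat M\succ0$. The function (8) is strictly concave and tends to $-\infty$ as $\Lambda$ grows, locally uniformly in $z$. At a singular $\Lambda$, its slope in the direction $I$ is $+\infty$. So the maximizer is unique, positive and continuous in $z$.

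The gradient of the trace term is

$$\widehat M^{-1/2}\big(\widehat M^{-1/2}\Lambda\widehat M^{-1/2}\big)^{-1/2}\widehat M^{-1/2},$$

which is the positive definite solution $S$ of $S\widehat MS=\Lambda^{-1}$. Stationarity therefore says that $S(z)$ has diagonal $z$. If $z^*$ is the diagonal of $\widehat T^{-1}$, then $\Lambda=\widehat D^{-1}$ is stationary for $z^*$, so $S(z^*)=\widehat T^{-1}$.

The spectrum of $T$ lies in $[0.8,1]$, where $1\le1/x\le(1.8-x)/0.8$. Hence $1\le(T^{-1})_{ii}\le9/8$, and $\|z_0-z^*\|_\infty\le0.065$.

Let $\|z-z^*\|_\infty\le0.065$, and put $W=S(z)-\widehat T^{-1}$. Its diagonal is $z-z^*$. Suppose first that $\|W\|_\infty\le0.12$. Then $\|S(z)-T^{-1}\|_\infty\le1/8$, and Neumann series give

$$\|S(z)^{-1}-T\|_\infty\le1/7,\qquad\|\widehat T-T\|_\infty\le1/399.$$

Apply (3) to $(B,D)=(S(z)^{-1},\Lambda(z)^{-1})$ and $(B',D')=(\widehat T,\widehat D)$, for which $F=0$. With $\tau=0.9$ we have $\|P\|_\infty+\|P'\|_\infty\le0.36$. Identity (4) does not use row sums, and it gives $\sum_{j\ne i}|W_{ij}|\le0.4\|W\|_\infty$ for every $i$. Consequently

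$$\|W\|_\infty\le\tfrac53\|z-z^*\|_\infty<0.11.$$

By continuity along the segment from $z^*$ to $z$, the condition $\|W\|_\infty\le0.12$ therefore always holds.

The $i$-th entry of $z+\mathbf1-S(z)\mathbf1-z^*$ is $-\sum_{j\ne i}W_{ij}$, whose absolute value is at most $\frac23\|z-z^*\|_\infty$. Induction on $t$ completes the proof. □

### B.4. Proof of Theorem 4.7: generalization gap

Let $l(t,j)=(T^{-1}\ell(t))_j$, with empirical risk $\widehat R_l$, and put $s=(1-2\eta)^{-1}$. By Assumption 2, $\mathbb E\widehat R_l(f)=R(f)$. Replacing $T^{-1}$ by $\widehat T^{-1}$ changes every loss value by at most $\mu\|\widehat T^{-1}-T^{-1}\|_\infty$. If $f^*$ minimizes $R$ over $\mathcal F$, it follows that

$$R(\hat f)-R(f^*)\le\sup_{f\in\mathcal F}\big[(R-\widehat R_l)(f)-(R-\widehat R_l)(f^*)\big]+2\mu\|\widehat T^{-1}-T^{-1}\|_\infty.$$

Maurer's inequality [12] states that $\mathbb E\sup_f\frac1n\sum_i\sigma_ih_i(f(x_i))\le\sqrt2\,b\,\mathfrak R_n(\mathcal F)$ for $b$-Lipschitz functions $h_i$. Each $l(\cdot,j)$ is $sL_\ell$-Lipschitz. By symmetrization, the supremum above has expectation at most $2\sqrt2\,sL_\ell\mathfrak R_n(\mathcal F)$.

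Since $|l(t,j)-l(t',j)|\le s\mu$, changing one sample changes the supremum by at most $2s\mu/n$. McDiarmid's inequality gives the claim. □

### B.5. Proof of Theorem 5.1: lower bounds

We use the standard reduction to testing. Let $T^{(0)},\dots,T^{(k)}$ be at pairwise spectral distance at least $2r$, and let $\mathbb P_j$ be the law of the data under $T^{(j)}$. Suppose that, for a single sample, the $\chi^2$ divergence of each alternative from the null $j=0$ is at most $L_k/(2n)$. Then $1+\chi^2(\mathbb P_j\|\mathbb P_0)\le\sqrt{k/\delta}$.

The events $A_j=\{\|\widetilde T-T^{(j)}\|_2<r\}$ are disjoint. If $\mathbb P_j(A_j)\ge1-\delta$ for all $j$, then some $j\ge1$ has $\mathbb P_0(A_j)\le\delta/k$. By Cauchy–Schwarz,

$$\tfrac9{16}\le\mathbb P_j(A_j)^2\le\sqrt{k/\delta}\cdot\delta/k\le\tfrac12,$$

a contradiction. So under some $\mathbb P_j$ the error is at least $r$ with probability greater than $\delta$.

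In both parts below, $T^{(0)}$ has $k$ identical diagonal blocks and is the identity on the remaining classes. The matrix $T^{(j)}$ differs from it only in block $j$.

**Part (a).** For $2\times2$ matrices write

$$\langle X,Y\rangle=\frac12\begin{pmatrix}X+Y&X-Y\\X-Y&X+Y\end{pmatrix}.$$

This matrix is orthogonally similar to $X\oplus Y$, and $\langle X,Y\rangle\langle X',Y'\rangle=\langle XX',YY'\rangle$. Give each block the class probabilities $\langle D_0,D_0\rangle$, where $D_0=\operatorname{diag}(\nu_{\min},\nu_{\max})$. The null block is $\langle X,Y\rangle$, with

$$X=I-\frac\lambda4\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad Y=\frac\lambda8\begin{pmatrix}12&1\\1&12\end{pmatrix}.$$

The alternative block is $\langle X,Y'\rangle$, with

$$Y'=\mathsf G\big(YD_0Y+he_2e_2^\top,\ D_0\big),\qquad h=\min\left\{\frac{\lambda^2\nu_{\min}}8,\ \sqrt{\frac{\nu_{\max}L_k}{32n}}\right\}.$$

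Since $Y\succeq\lambda I$, Lemma 4.1 gives $x:=\|Y'-Y\|_2\le\lambda/8$. As $\lambda\le1/2$, both $Y$ and $Y'$ are bounded entrywise in absolute value by $X$, and both blocks have diagonal at least $(1+\lambda)/2=1-\eta$. So all $T^{(j)}$ lie in $\mathcal T_\eta$.

To bound $x$ from below, note that $|(Y^{-1})_{12}|=8/(143\lambda)\ge1/(18\lambda)$. Weyl's inequality and the rank-one determinant formula give

$$1+\frac{5x}\lambda\ge\Big(1+\frac x\lambda\Big)^4\ge\Big(\frac{\det Y'}{\det Y}\Big)^2=1+h\,(Y^{-1}D_0^{-1}Y^{-1})_{22}\ge1+\frac h{324\lambda^2\nu_{\min}}.$$

Thus $x\ge h/(1620\lambda\nu_{\min})$.

The two agreement matrices differ by $\langle0,he_2e_2^\top\rangle$. This has four nonzero entries, equal to $\pm h/2$ and indexed by the two classes of probability $\nu_{\max}$. Under the null, these classes are confused with probability $(1-7\lambda/4)/2\ge1/16$. The four corresponding entries of $M$ are therefore at least $\nu_{\max}/16$. So the single-sample divergence is at most $16h^2/\nu_{\max}\le L_k/(2n)$. Take $r=x/2$.

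**Part (b).** Each block consists of two classes of probability $\nu_{\min}$, so all the matrices commute with $D$. The two classes are swapped with probability $\eta/2$ under the null, and with probability $\eta/2+r$ under the alternative, where

$$r=\min\left\{\frac\eta2,\ \sqrt{\frac{\eta L_k}{24\,nH\nu_{\min}}}\right\}.$$

The pairwise spectral distances are $2r$. Given a true label in the altered block, one annotation has divergence at most $3r^2/\eta$. Since $n\nu_{\min}\ge L_k$, we have $3Hr^2/\eta\le1$. One sample, including its true label, therefore has divergence at most

$$2\nu_{\min}\big((1+3r^2/\eta)^H-1\big)\le\frac{12\,\nu_{\min}Hr^2}\eta\le\frac{L_k}{2n}.$$

The testing argument gives the claim. □
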